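# Pulse-Based Synchronization under Limited Collusion: An Exact Connectivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for pulse-coupled oscillators (PCOs) under Byzantine attacks require a dense or a robust network. We show that connectivity is the right condition when the attackers cannot share everything they hear. We consider identical oscillators with exact clocks, instantaneous anonymous pulses and arbitrary initial phases. The attackers are stealthy, meaning that each keeps its pulses more than half a period apart. Suppose that at most $m$ attackers can observe any one legitimate oscillator, directly or through collusion. The goal is to converge to the free-running period and to a common phase within the range of the initial ones. We prove that this can be achieved with probability arbitrarily close to one, against all such attacks, if and only if the legitimate oscillators form an $(m+1)$-connected graph with more than $2m$ vertices. The total number of attackers does not enter the condition. For example, a ring withstands one non-colluding attacker at every oscillator, although two colluding pairs defeat every mechanism. Our mechanism is randomized, uses $m$ and a bound on the network size, and is exponentially slow. We also prove that on rings the product of the running time and the number of timing bits must be exponential for every clocked mechanism.

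**Index Terms.** Synchronization, pulse-coupled oscillators, stealthy Byzantine attacks, collusion, vertex connectivity.

## I. Introduction

Pulse-coupled oscillators [1] keep common time by exchanging pulses that carry neither data nor a sender's name. This makes them attractive for sensor networks. It also makes them hard to defend, because a pulse from a captured node looks like any other.

Wang and Wang [2] asked for attack-resilient synchronization on general connected topologies, with a collective period that the attackers cannot alter. In their model an attacker hears only its own neighbors, and it avoids detection by spacing its pulses more than half a period apart. For $N$ oscillators with minimum degree $d>\lfloor N/2\rfloor$ and initial phases in a half circle, their mechanism tolerates $\lfloor (d-\lfloor N/2\rfloor)/4\rfloor$ colluding attackers, or twice as many non-colluding ones. Their later work [3] allows arbitrary initial phases and non-stealthy attackers when $d>\lfloor 2N/3\rfloor$. Iori and Ishii [4] and Yan and Ishii [5] replaced density by graph robustness [6]. In particular, [5] treats $(2f+1)$-robust networks with at most $f$ attackers per neighborhood, and allows unequal frequencies.

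All these conditions exclude rings and square grids, and some graphs of arbitrarily high connectivity. Two questions from [2] therefore remain: which topologies can be defended, and how much do the attackers lose by not colluding? We answer both in terms of the *exposure* of an attack, which is the largest number of attackers able to observe a single legitimate oscillator.

The contributions are as follows.

1. Stealthy attacks of exposure at most $m$ can be defeated with probability $1-\varepsilon$, from arbitrary initial phases, whenever the legitimate subgraph is $(m+1)$-connected and has more than $2m$ vertices (Theorem 1).
2. For every legitimate subgraph violating this condition, some attack of exposure at most $m$ defeats every mechanism with probability at least $1/3$ (Theorem 2). This uses our requirement that an initially synchronized network keep its phase.
3. Consequently, connectivity suffices against locally bounded non-colluding attackers. Robustness is necessary if they may collude freely or if the mechanism is deterministic (Corollary 1).
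4. On rings with non-colluding attackers, every mechanism that runs on clock ticks has exponential cost (Theorem 3).
5. Without a bound on the network size, a weaker form of synchronization holds almost surely (Theorem 4).

These results determine what is feasible. The mechanism is far too slow for deployment, relies on exact timing, and starts from clean memory. It does not replace the simple deterministic mechanisms of [2]–[5] where those apply.

Connectivity conditions are classical for packet networks with a bound on the *total* number of faults [7], [8]. Franklin and Wright [9] and Renault and Tomala [10] used randomness and limited hearing for reliable transmission, with known senders and a coordinated adversary. Maurer and Tixeuil [11] treated sparse networks whose faulty nodes are far apart. To our knowledge, no earlier result uses the absence of collusion to remove the robustness requirement.

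The analysis does not follow the containing arc from pulse to pulse. Instead, the oscillators check that a claimed part of the network exists by sending random challenges through it. Questioning parties who cannot communicate is the idea behind multi-prover proofs [12]. Demanding nearly simultaneous answers is a standard defense against Sybil identities [13], and timed challenges come from distance bounding [14]. The new difficulty is that legitimate relays can themselves carry information between attackers, and most of the design serves to close that channel. We also use a midpoint update as in [15], the gluing argument of [16], and an entropy inequality from [17].

Sec. II presents the mechanism and Sec. III the attack model. Secs. IV and V prove sufficiency and necessity. Sec. VI bounds the synchronization time from below, and Sec. VII treats unknown network size.

## II. A Challenge-Based Synchronization Mechanism

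### A. Network model

The network is an undirected graph with at most $N$ oscillators, attackers included. The legitimate oscillators form a set $V$ of size $n\ge2$ and induce the subgraph $H$. A pulse reaches all neighbors of its sender instantly. It cannot be erased, and legitimate receivers do not learn who sent it.

The free-running period is $T=2\pi$. Oscillator $v\in V$ is switched on at an arbitrary instant $s_v\in[0,T)$, with phase $0$ and empty memory. It measures time exactly, but only relative to $s_v$. We model arbitrary initial phases in this way because a common switch-on instant would itself be a synchronization signal.

A *mechanism* is a causal rule that decides when to fire from the elapsed time, the pulses received and private randomness. Its pulses must be more than $T/2$ apart, whatever it receives. We assume that every finite network of such rules, driven by given external pulses, has a unique causal evolution.

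**Definition 1 (Resilient synchronization).** Let $\tau_{v,1}<\tau_{v,2}<\cdots$ be the firing times of $v$. The network *synchronizes* if there is $\theta\in[\min_v s_v,\max_v s_v]$ such that, for every $v\in V$, the sequence $\tau_{v,k}-kT$ converges to a point of $\theta+T\mathbb Z$.

Thus the pulses become simultaneous and the period tends to $T$, as in [2]. The restriction on $\theta$ is the usual safety requirement of resilient consensus.

### B. Witnesses, routes and tests

Fix an integer $m\ge1$. A graph is *$(m+1)$-connected* if it has more than $m+1$ vertices and remains connected after deleting any $m$ or fewer of them. A vertex set is *connected* if it induces a connected subgraph.

A *witness* in a graph is a set $W$ of $m+1$ vertices such that $W\cup\{z\}$ is connected for some vertex $z$. We allow $z\in W$.

Let $\Gamma$ be an $(m+1)$-connected graph on the *labels* $1,\dots,n'$, where $n'\le N$. The following objects are fixed in advance for every such $\Gamma$.

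- A *route* is a pair $(u,S)$ with $u\notin S$ and $S\cup\{u\}$ connected. We list its labels as $x_0=u,x_1,\dots,x_{|S|}$ so that each $x_j$ with $j\ge1$ has a designated neighbor $x_{\mathrm{par}(j)}$ with $\mathrm{par}(j)<j$. The *full route from $u$* contains all labels.
- For each ordered pair $(x,z)$ of distinct non-adjacent labels, Menger's theorem gives $m+1$ internally disjoint paths from $x$ to $z$. Fix such paths. A *spider* is a union of initial segments, one from each path, each containing $x$ and omitting $z$.
- A *test* is a route $(u,S)$ in which $S$ is a spider or $|S|\le m+2$. The case $S=\emptyset$ is included.

There are at most $N^{m+3}$ spiders. Let $L$ be $N$ times the largest number of tests of any $\Gamma$. Then $L=N^{O(m)}$.

### C. The mechanism

The mechanism runs in *stages*. A stage has a scale $\Delta\le T$ and an error allowance $\varepsilon'$. Each oscillator $v$ enters it with a *reference instant* $y_v$, and the references are meant to lie within $\Delta$ of each other. Put

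$$R=T\lceil 10\Delta/T\rceil,\qquad h=\frac{\Delta}{20N^2},\qquad g=2Nh. \tag{1}$$

The stage consists of rounds $k=0,1,\dots$, spaced $R$ apart. *Instants in round $k$ are written with $kR$ subtracted.*

A *claim* is a tuple $(\Gamma,W,\sigma,a)$. Here $\Gamma$ is as above, $W$ is a witness in $\Gamma$, $\sigma=\pm1$, and $a\in\{j\Delta/20:j\in\mathbb Z,\ |j|\le20\}$. Informally, it says that $\Gamma$ is the legitimate network and that the references of $W$ lie on side $\sigma$ of a proposed instant. That instant is the reference of label 1, shifted by $a$. Define, in this order,

$$p=(4N)^{-N(2L+2)},\quad J=\Big\lceil \tfrac1p\ln\tfrac2{\varepsilon'}\Big\rceil,\quad Z=J\cdot\#\{\text{claims}\},\quad q=\Big\lceil\tfrac{2N^4Z}{\varepsilon'}\Big\rceil. \tag{2}$$

A *symbol* is an element of $\{0,\dots,q-1\}$.

---

**Mechanism 1** (parameters $N,m,\varepsilon$; rule for oscillator $v$)

1. **Stages.** Stage $i=1,2,\dots$ has $\Delta=(4/5)^{i-1}T$ and $\varepsilon'=2^{-i}\varepsilon$. Initially $y_v=s_v+2T$. A stage runs $J$ *sessions* for every claim, in a fixed order. Oscillator $v$ fires exactly once per round, at $y_v$ unless an instruction below says otherwise.

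2. **Opening a session.** For the claim $(\Gamma,W,\sigma,a)$, draw a uniformly random label $\lambda_v$ of $\Gamma$. Let $j$ be its index on the full route from label 1. The opening has rounds $0,\dots,n'-1$ and determines a *frame* $t_v$.
   - If $j=0$, set $t_v=y_v+a$.
   - Otherwise choose $t_v$ uniformly among the instants of $[y_v-\Delta,y_v+\Delta]$ at which a pulse arrived in round $\mathrm{par}(j)$. If there are none, set $t_v=y_v$.

   Fire at $t_v$ in round $j$. Become *active*, unless $\lambda_v\in W$ and $\sigma(y_v-t_v)<Nh$. Start with the empty word as *history*.

3. **Waves.** A wave along a route, with spacing $b\in\{h,g\}$, takes one round. To *send* or *hear* symbol $r$ in slot $j$ means to fire or to receive a pulse at
$$t_v+jb+rh/q.$$
A participant with label $x_0$ sends its *challenge* in slot 0. A participant with label $x_j$, $j\ge1$, chooses uniformly among the symbols it heard in slot $\mathrm{par}(j)$, taking 0 if there are none. It sends that symbol in slot $j$.

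4. **Tests.** After the opening, the session runs $N$ *cycles*, each consisting of all tests of $\Gamma$ in a fixed order. The $\ell$-th test of the session, say $(u,S)$, occupies one pair of rounds for each of the $q^{\ell-1}$ words of length $\ell-1$. An active oscillator participates *only in the pair assigned to its own history*. An inactive oscillator does not participate.
   - The first round of the pair is the *probe*. If $S\ne\emptyset$, it carries a wave along $(u,S)$ with spacing $g$.
   - The second round is the *flood*. It carries a wave along the full route from $u$ with spacing $h$.
   - A participant with label $u$ uses the same challenge in both waves. This is a uniformly random symbol, drawn at the instant $t_v$ of the first round in which it is needed.
   - Each participant appends to its history the symbol $r$ that it sent in the flood. It remains active exactly when it heard $r$ in slot $j$ of the probe for every $x_j\in S$ adjacent in $\Gamma$ to its own label.

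5. **Update.** An oscillator that is active at the end of a session *accepts* $t_v$ with sign $\sigma$. At the end of the stage, let $y_v^+$ be the maximum of $y_v$ and all frames accepted with sign $+1$. Let $y_v^-$ be the minimum of $y_v$ and all frames accepted with sign $-1$. Put
$$\hat y_v=(y_v^++y_v^-)/2.$$
The next reference is $\hat y_v+KR$, where $K$ is the number of rounds in the stage.

---

All oscillators follow the same schedule, and every instruction uses only differences of times. No oscillator needs to know its degree or to count simultaneous pulses.

**Lemma 1.** *Whatever it receives, oscillator $v$ sends and listens only within $[y_v-\Delta,y_v+2\Delta]$ in each round. Moreover, $|\hat y_v-y_v|\le\Delta/2$, and its pulses are more than $T/2$ apart. If the references lie within $\Delta$ of each other, all legitimate activity of one round precedes all legitimate activity of the next.*

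*Proof.* We always have $|t_v-y_v|\le\Delta$, and a wave lasts at most $Ng=\Delta/10$. Also $y_v-\Delta\le y_v^-\le y_v\le y_v^+\le y_v+\Delta$. These facts give the first two bounds.

Consecutive pulses of $v$, including those on either side of a stage boundary, are therefore at least $R-4\Delta\ge0.6R>T/2$ apart. If the references lie within $\Delta$, the activities of consecutive rounds are separated by at least $R-5\Delta>0$. ∎

## III. Stealthy Byzantine Attacks and Their Exposure

The detector of [2] raises an alarm when an oscillator receives more pulses within half a period than it has neighbors. As in [2], an attacker is *stealthy* if its pulses are more than $T/2$ apart. Legitimate oscillators obey the same limit. Unlike [2], we do not require an attack pulse to be immediately harmful.

The attackers are partitioned into *coalitions*. Before the execution, they may all learn the network, the mechanism and the switch-on times. They may also agree on strategies and on a common random seed, which is independent of the legitimate oscillators' randomness.

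During the execution, a coalition observes the pulses of all legitimate neighbors of its members, and may identify their senders. Its own pulses are an arbitrary causal function of these observations and its prior information, subject to stealth. Attackers that react to each other's pulses, or share any other channel, belong to the same coalition. An attack is *non-colluding* if every coalition has one member.

**Definition 2 (Exposure).** An attacker *observes* $v\in V$ if some member of its coalition is adjacent to $v$. The *exposure* of an attack is the maximum, over $v\in V$, of the number of attackers that observe $v$.

Non-colluding attackers have exposure at most $f$ if each legitimate oscillator has at most $f$ of them as neighbors. A single coalition of $M$ attackers has exposure at most $M$.

## IV. Synchronization under Attacks of Bounded Exposure

Throughout this section the attack is stealthy with exposure at most $m$, and

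$$H\text{ is }(m+1)\text{-connected and } n>2m. \tag{C}$$

We begin with two graph lemmas. For a vertex set $C$, let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$.

**Lemma 2.** *If the vertices of $H$ are colored with two colors, then one color class contains a witness.*

*Proof.* Suppose not, and consider the connected components $C$ of the two color classes. Each has at most $m$ vertices, since a larger one contains a connected set of size $m+1$.

Each also satisfies $|\partial C|\ge m+1$. Indeed, either $\partial C$ separates $C$ from some other vertex, or $|\partial C|=n-|C|\ge m+1$.

Now fix a vertex $z$. The components $C$ with $z\in\partial C$ all have the color opposite to that of $z$, and their union together with $z$ is connected. Their total size is at most $m$. Otherwise we could grow a connected set from $z$ by adding $m+1$ of their vertices, and those vertices would form a witness. Hence

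$$(m+1)n\le\sum_C|C|\,|\partial C|=\sum_z\ \sum_{C:\,z\in\partial C}|C|\le mn,$$

a contradiction. ∎

A test $(u,S)$ of $\Gamma$ is *critical* for a label set $\Lambda$ if $u\in\Lambda$, $S\cap\Lambda=\emptyset$, and at least $m+1$ labels of $S$ have a neighbor in $\Lambda$.

**Lemma 3.** *A nonempty label set $\Lambda$ with no critical test meets every witness in $\Gamma$.*

*Proof.* We first show that every label outside $\Lambda$ has a neighbor in $\Lambda$. Suppose $x\notin\Lambda$ has none. Choose $z\in\Lambda$, and stop each of the $m+1$ fixed paths from $x$ to $z$ just before its first label in $\Lambda$. The segments form a spider $S$ disjoint from $\Lambda$. Their last labels are interior vertices of different paths, so they are distinct, and each has a neighbor in $\Lambda$. If $u$ is one such neighbor, then $(u,S)$ is critical, a contradiction.

Now let $W$ be a witness disjoint from $\Lambda$, with $W\cup\{z\}$ connected. All $m+1$ labels of $W$ have neighbors in $\Lambda$. If $z\in\Lambda$, then $(z,W)$ is critical. If $z\notin\Lambda$, then $(u,W\cup\{z\})$ is critical for any $u\in\Lambda$ adjacent to $W$. Both cases are excluded. ∎

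For the next four lemmas, fix a stage whose references lie within $\Delta$ of each other, and condition on the earlier stages. Write $y_{\min}$ and $y_{\max}$ for the extreme references.

At a boundary between tests, a *group* is a maximal set of active legitimate oscillators with the same history. Within a session, groups can split or lose members but cannot gain members. A group *survives* a cycle if the same set is still a group at the end of that cycle. A group is *sound* if:

- (a) its members have distinct labels;
- (b) their frames differ by at most $Nh$;
- (c) its label set has no critical test.

The next lemma is the only place where the exposure bound is used.

**Lemma 4.** *Given the execution up to the start of a cycle, a group that is not sound survives the cycle with probability at most $N^2/q$.*

*Proof.* If a group $A$ survives, then it is a group at the start of every test in the cycle. In each test, all its members append the same symbol and remain active. In each scenario below we exhibit one test in which this is unlikely, given that $A$ is still a group when that test begins.

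*Scenario 1: (a) fails.* Two members have the same label $u$. In the test $(u,\emptyset)$ they append independent uniform challenges, which agree with probability $1/q$.

*Scenario 2: (a) holds and (b) fails.* Let $v,w\in A$ satisfy $t_w+Nh<t_v$. In the flood of the test $(\lambda_v,\emptyset)$, oscillator $w$ chooses its symbol before $t_w+Nh$. Oscillator $v$ draws its challenge only at $t_v$. The two symbols agree with probability $1/q$.

*Scenario 3: (a) and (b) hold and (c) fails.* Let $(u,S)$ be a critical test. Let $v\in A$ have label $u$, and let $r$ be its challenge. Choose distinct labels $x_{j_0},\dots,x_{j_m}\in S$ and members $w_0,\dots,w_m\in A$ with $\lambda_{w_i}$ adjacent to $x_{j_i}$. The members $w_i$ need not be distinct.

Since $v$ appends $r$, survival requires every $w_i$ to receive a pulse in the probe at

$$\tau_i(r)=t_{w_i}+j_ig+rh/q.$$

By (b) and $g=2Nh$, these $m+1$ instants are distinct and later than the pulse of $v$. They lie in the interval $I_0=[t_v,\,t_v+Nh+Ng]$, which does not depend on $r$ and is shorter than $T/2$.

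At most $m$ attackers observe $v$, and each fires at most once in $I_0$. So at least one $\tau_i(r)$ must carry a pulse from an *uninformed* oscillator. By this we mean a legitimate oscillator other than $v$, or an attacker that does not observe $v$.

Fix the attackers' seed and all legitimate random choices made before $r$. In this probe round, every legitimate oscillator other than $v$ fires at its reference instant. Those outside $A$ do so because the round is assigned to the history of $A$. Those inside $A$ do so because none has a label in $S$.

Thus, up to the end of $I_0$, a coalition that does not observe $v$ receives the same input for every value of $r$. All uninformed pulses in $I_0$ are therefore fixed independently of $r$, and there are at most $N$ of them. For each such pulse and each $i$, at most one value of $r$ makes $\tau_i(r)$ coincide with it. The probability of survival is at most $(m+1)N/q\le N^2/q$. ∎

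**Lemma 5.** *With probability at least $1-\varepsilon'/2$, every $v\in V$ satisfies $y_{\min}\le y_v^-\le y_v^+\le y_{\max}$.*

*Proof.* There are $Z$ sessions, $N$ cycles per session, and at most $N$ groups at the start of each cycle. By Lemma 4, the probability that some unsound group survives a cycle is at most $ZN^4/q\le\varepsilon'/2$. Assume that this does not happen.

Suppose $v$ accepts $t_v$ in a session for $(\Gamma,W,\sigma,a)$. The groups containing $v$ at the $N+1$ cycle boundaries are nested, and their sizes lie between $1$ and $N$. Two consecutive ones therefore coincide. This group survived a cycle, so it is sound.

By Lemma 3, it contains an oscillator $w$ with $\lambda_w\in W$. Since $w$ became active, $\sigma(y_w-t_w)\ge Nh$. By (b), $\sigma(y_w-t_v)\ge0$. Hence $t_v\le y_{\max}$ if $\sigma=+1$, and $t_v\ge y_{\min}$ if $\sigma=-1$. ∎

Lemma 5 shows that attackers cannot make an out-of-range instant take effect. We next show that they cannot block progress.

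**Lemma 6.** *Let $c=(y_{\min}+y_{\max})/2$. With probability at least $1-\varepsilon'/2$, either $y_v^+\ge c-\Delta/10$ for all $v\in V$, or $y_v^-\le c+\Delta/10$ for all $v\in V$.*

*Proof.* By Lemma 2, one of the sets $\{v:y_v\ge c\}$ and $\{v:y_v<c\}$ contains a witness $W$. We treat the first case. The second is symmetric, with $\sigma=-1$.

Number the legitimate oscillators $1,\dots,n$, and let $\Gamma$ be $H$ with this numbering. Choose an allowed $a$ such that

$$t:=y_1+a\in[c-\Delta/10,\ c-\Delta/20].$$

Then $|t-y_v|\le\Delta$ for all $v$, and $y_w-t\ge\Delta/20\ge Nh$ for all $w\in W$.

In a session for $(\Gamma,W,+1,a)$, call a choice of label *correct* if it is the oscillator's number. Call a choice of frame correct if it is $t$, and a choice of relayed symbol correct if it is the current challenge.

If all earlier choices were correct, the correct option is available. This is because the edges of $\Gamma$ are real links and pulses cannot be erased. Every choice is uniform among at most $4N$ options, since each oscillator fires at most four times in an interval of length $2\Delta\le2T$. There are at most $N(2L+2)$ such choices. Hence, given any past, all are correct with probability at least $p$.

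In that event all legitimate oscillators have frame $t$ and the same history, and they pass every test. They all accept $t$. The probability that none of the $J$ sessions for this claim succeeds is at most $(1-p)^J\le\varepsilon'/2$. ∎

**Lemma 7.** *With probability at least $1-\varepsilon'$, the values $\hat y_v$ lie in $[y_{\min},y_{\max}]$ and within $4\Delta/5$ of each other.*

*Proof.* Assume the conclusions of Lemmas 5 and 6. In the first alternative of Lemma 6,

$$\tfrac12\,(y_{\min}+c-\Delta/10)\le\hat y_v\le y_{\max}\qquad\text{for all }v.$$

This interval has length $\frac34(y_{\max}-y_{\min})+\frac{\Delta}{20}\le\frac45\Delta$. The other alternative is symmetric. Containment in $[y_{\min},y_{\max}]$ follows from Lemma 5. ∎

We can now prove the main result.

**Theorem 1.** *Let $m\ge1$ and $0<\varepsilon<1$. Consider a network of at most $N$ oscillators whose legitimate subgraph satisfies (C). For all switch-on times in $[0,T)$ and every stealthy attack of exposure at most $m$, Mechanism 1 synchronizes the network with probability at least $1-\varepsilon$.*

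*Proof.* The initial references lie within $T$ of each other. By induction, the conclusion of Lemma 7 holds in every stage with probability at least $1-\sum_i2^{-i}\varepsilon=1-\varepsilon$.

On this event, subtract from the references the common multiples of $T$ added in steps 1 and 5. The intervals spanned by the resulting values are nested. They start from $[\min_v s_v,\max_v s_v]$, and their lengths tend to zero, so they shrink to a point $\theta$.

As soon as $\Delta\le T/10$, we have $R=T$, and each oscillator fires once per period. By Lemma 1, each pulse is within $2\Delta$ of the reference instant of its round. Since $\Delta\to0$, Definition 1 holds. ∎

**Remark 1.** A stage has $K\le Z(N+2Lq^L)$ rounds, so $\ln K\le N^{O(m)}\ln(2/\varepsilon')$.

**Remark 2.** Suppose the network has exactly $N$ oscillators and minimum degree $d$. Any two non-adjacent oscillators have at least $2d-N+2$ common neighbors. Hence (C) holds with $m=M$ for any $M\ge1$ attackers such that $M\le d-(N-1)/2$ and $M<N/3$. Even with full collusion, this covers the attacker counts of [2] quoted in Sec. I.

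## V. Necessity of the Condition and the Effect of Collusion

Let $P,Q\subseteq V$ be disjoint and nonempty. Form a network $G(P,Q)$ from $H$ as follows. For each $x\in\partial P$, add an attacker adjacent to exactly the neighbors of $x$ in $P$. These attackers form one coalition. Add a second coalition in the same way for $Q$.

**Lemma 8.** *For every mechanism on $G(P,Q)$, there are switch-on times and a stealthy attack under which the probability of synchronization is at most $2/3$. This holds even if each oscillator has its own rule, designed for this network. A deterministic mechanism fails against attackers whose pulses are fixed in advance.*

*Proof.* Take three copies $H_0,H_1,H_2$ of $H$. Identify the copies of $P$ in $H_0$ and $H_1$, and the copies of $Q$ in $H_1$ and $H_2$, without doubling edges. Let every vertex run the rule of the oscillator it copies, with independent randomness. Switch on the vertices of $H_2$ at $T/4$ and all others at $0$.

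Each $H_i$ evolves exactly as the legitimate part of $G(P,Q)$ does under a suitable attack.

- For $H_0$, the coalition at $P$ simulates everything outside $H_0$. Its members emit the pulses of the copies of $\partial P$ in $H_1$. They hear all inputs that the simulation needs. The other coalition is silent.
- For $H_2$, the two coalitions exchange roles.
- For $H_1$, one coalition simulates $H_0\setminus P$ and the other simulates $H_2\setminus Q$.

These attacks are stealthy, because each attacker is silent or reproduces the pulses of one legitimate rule.

If $H_0$ synchronizes, the firing times of $P$ approach $T\mathbb Z$. If $H_2$ synchronizes, those of $Q$ approach $T/4+T\mathbb Z$. If both do, $H_1$ does not synchronize. One of the three events therefore has probability at most $2/3$.

For a deterministic mechanism, one of the three executions fails with certainty, and its attack pulses can be computed beforehand. ∎

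**Theorem 2.** *Let $m\ge1$, and suppose that $H$ violates (C). Then attackers can be attached to $H$ with exposure at most $m$ so that no mechanism synchronizes the network, in the sense of Definition 1, with worst-case probability greater than $2/3$.*

*Proof.* If $n\le2m$, partition $V$ into nonempty sets $P,Q$ of size at most $m$. Otherwise $n\ge m+2$, and deleting some set of at most $m$ vertices disconnects $H$. Let $P$ and $Q$ be two of the remaining components.

In both cases $|\partial P|\le m$ and $|\partial Q|\le m$. In $G(P,Q)$, no legitimate oscillator is adjacent to both coalitions, so the exposure is at most $m$. Lemma 8 completes the proof. ∎

Thus (C) characterizes the legitimate subgraphs that can be defended against all stealthy attacks of exposure at most $m$.

Recall that a graph is *$(f+1)$-robust* [6] if, of any two disjoint nonempty vertex sets, at least one contains a vertex with more than $f$ neighbors outside that set.

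**Corollary 1.** *Consider stealthy attacks in which every legitimate oscillator has at most $f\ge1$ attackers as neighbors.*

1. *If the attackers do not collude, $H$ is $(f+1)$-connected and $n>2f$, then Mechanism 1 with $m=f$ succeeds with probability at least $1-\varepsilon$.*
2. *If $H$ is not $(f+1)$-robust, there is a placement at which colluding attackers defeat every mechanism with probability at least $1/3$. At the same placement, non-colluding attackers defeat every deterministic mechanism.*

*Proof.* The first statement is Theorem 1. For the second, take sets $P,Q$ that violate robustness. In $G(P,Q)$ each legitimate oscillator has at most $f$ attackers as neighbors, and Lemma 8 applies. ∎

**Remark 3.** The gap between the two statements is unbounded. A ring with $n\ge4$ withstands $n$ non-colluding attackers, one at each oscillator, so that half of the network is compromised. Taking $P$ and $Q$ to be two disjoint edges shows that two colluding pairs defeat it. Also, two $k$-cliques joined by a perfect matching form a $k$-connected graph that is not 2-robust. Under free collusion, therefore, no degree of connectivity suffices even for $f=1$.

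**Remark 4.** Connectivity $f+1$ cannot be lowered to $f$ in the first statement. Let $H$ have two vertices of degree $f$, and take them as $P$ and $Q$. All members of a coalition in Lemma 8 then hear the same single oscillator. With their common seed, they can run the simulation without communicating.

## VI. A Lower Bound on the Synchronization Time

A mechanism is *clocked with tick $\delta$*, where $T/(4\delta)$ is a positive integer, if it behaves as follows whenever all switch-on times and attack pulses lie in $\delta\mathbb Z$. It fires only at ticks, and each decision depends only on private randomness and on pulses received at earlier ticks. Any finite number of stages of Mechanism 1 is clocked for a suitable $\delta$, since its time constants are rational multiples of $T$.

For a positive integer $B$, call the network *roughly synchronized at time $BT$* if there is $\theta\in[\min_v s_v,\max_v s_v]$ such that every legitimate oscillator has a last pulse before $BT$, and that pulse is within $T/20$ of $\theta+T\mathbb Z$.

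We use the following theorem of Backhausz, Gerencsér and Harangi. Entropy is denoted by $\mathrm{Ent}$ and is measured in nats.

**Lemma 9** ([17, Theorem 1]). *Let $\mathcal K$ be a finite connected simple graph. Attach independent uniform random variables to the vertices of its universal covering tree. Let $X$ be a finite-valued process on that tree, obtained from these variables by a measurable map that commutes with the covering transformations. Let $\mu_u$ and $\mu_{uv}$ be the laws of $X$ on a lift of the vertex $u$ and of the edge $uv$. Then*

$$\sum_{uv}\mathrm{Ent}(\mu_{uv})\ge\sum_u(\deg u-1)\,\mathrm{Ent}(\mu_u).$$

Equivalently, the mutual informations $I_{uv}$ across the edges satisfy $\sum_{uv}I_{uv}\le\sum_u\mathrm{Ent}(\mu_u)$.

**Theorem 3.** *For every $k\ge1$, there is a network with the following property. It consists of a legitimate ring of length $6k+9$ and $6k$ non-colluding attackers, with exposure 1. If a clocked mechanism makes it roughly synchronized at time $BT$ with probability at least $3/4$, for all switch-on times and stealthy attacks, then*

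$$B\ln(T/\delta)\ge2^{k-15}.$$

*This holds even if each oscillator has its own rule.*

*Proof.* Divide the ring into three consecutive sections $i\in\mathbb Z_3$, each with positions $-(k+1),\dots,k+1$. Attach a separate attacker to every position $j$ with $1\le|j|\le k$. Put $D=2^k$. We construct a tree in which certain oscillators behave almost independently, and then show that the attackers can reproduce this behavior on the ring.

*Part I (an auxiliary tree).* A *block of type $i$* consists of a root with a left child and a right child. Each child is the top of a complete binary tree with $D$ leaves. The root runs the rule of position 0 in section $i$. A vertex at depth $j$ runs the rule of position $-j$ on the left and of position $j$ on the right. The edge from the root to its right child is *marked*.

Let $\mathcal K$ be the complete tripartite graph with parts $U_0,U_1,U_2$, each of size $D$. Give every $u\in U_i$ a block of type $i$. In each part, half of the blocks are *early* and start at $0$. The others are *late* and start at $T/4$. For $u\in U_i$ and $v\in U_{i+1}$, join a right leaf of block $u$ to a left leaf of block $v$, using every leaf once.

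Lifting this construction to the universal cover of $\mathcal K$ gives an infinite tree $\mathcal T$ of oscillators. Run it with independent randomness during $[0,BT)$. The execution is well defined, because influence travels at most one edge per tick.

For each block, let $X$ be the pair of pulse trains emitted at the ends of its marked edge. A train has at most one pulse in each half-period, so

$$\mathrm{Ent}(\mu_u)\le\eta:=4B\ln(T/\delta).$$

Lemma 9 gives $\sum_{uv}I_{uv}\le3D\eta$. Let $e_{uv}$ be the total variation distance between $\mu_{uv}$ and $\mu_u\otimes\mu_v$. By Pinsker's inequality, $e_{uv}\le\sqrt{I_{uv}/2}$.

Choose an early $u_i$ and a late $u_i'$ in each $U_i$, uniformly and independently. Consider the triangles

$$(u_0,u_1,u_2),\qquad(u_0,u_1',u_2'),\qquad(u_0',u_1',u_2'). \tag{3}$$

Each side is uniform over $D^2/4$ edges, so its expected mutual information is at most $12\eta/D$. Let $E_1,E_2,E_3$ be the sums of $e_{uv}$ over the sides of the three triangles. By Jensen's inequality, we can fix a choice with

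$$E_1+E_2+E_3\le9\sqrt{6\eta/D}. \tag{4}$$

*Part II (each triangle gives an attack).* Let $(w_0,w_1,w_2)$ be one of these triangles. For each $i$, lift the edge $w_iw_{i+1}$ and delete from $\mathcal T$ the marked edges of its two blocks. Keep the middle component, which contains the right child in the first block and the root of the second. Join disjoint copies of the three components cyclically by restoring the marked edges.

The result is our ring, with one infinite tree hanging from each position that has an attacker. Section $i$ has the switch-on time of $w_i$. Each attacker can simulate its own hanging tree from the pulses of its single neighbor. This is a stealthy, non-colluding attack. Let $\nu$ be the joint law of the three marked pairs of trains under this attack.

Cut a network along some of its edges. By induction on ticks, the ends of these edges emit prescribed trains if and only if each piece emits its prescribed trains when fed those prescribed across the cuts. These conditions involve disjoint sets of private random variables, so their probabilities multiply. For $u\in U_i$ and $v\in U_{i+1}$, this gives

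$$\mu_u(\xi)=\alpha_u(\xi)\beta_u(\xi),\qquad \mu_{uv}(\xi,\xi')=\alpha_u(\xi)\,\kappa_{uv}(\xi,\xi')\,\beta_v(\xi'),$$

$$\nu(\xi_0,\xi_1,\xi_2)=\prod_{i\in\mathbb Z_3}\kappa_{w_iw_{i+1}}(\xi_i,\xi_{i+1}).$$

Here $\alpha$ is the factor for the root's side of a marked edge, $\beta$ is the factor for the other side, and $\kappa$ is the factor for the middle component.

Put $\mu=\mu_{w_0}\otimes\mu_{w_1}\otimes\mu_{w_2}$ and $\rho_i=\mu_{w_iw_{i+1}}/(\mu_{w_i}\otimes\mu_{w_{i+1}})$. The identities above show that $\nu=\mu\,\rho_0\rho_1\rho_2$ on the support of $\mu$. Therefore

$$\|\mu-\nu\|_{\mathrm{TV}}=\mathbb E_\mu(1-\rho_0\rho_1\rho_2)_+\le\sum_i\mathbb E_\mu(1-\rho_i)_+=\sum_ie_{w_iw_{i+1}}. \tag{5}$$

*Part III (comparing the three attacks).* Let $F$ be the event that the last pulse of the root of $u_0$ is within $T/20$ of $T\mathbb Z$. Let $F'$ be the event that the last pulse of the root of $u_1'$ is within $T/20$ of $T/4+T\mathbb Z$.

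In the first triangle of (3), all legitimate oscillators start at $0$. In the third, they all start at $T/4$. The hypothesis and (5) give

$$\mu_{u_0}(F)\ge\tfrac34-E_1,\qquad\mu_{u_1'}(F')\ge\tfrac34-E_3.$$

By (5) again, under the attack for the second triangle both events occur with probability at least $\frac12-E_1-E_2-E_3$. When both occur, the ring is not roughly synchronized, because $4\cdot T/20<T/4$. That probability is thus at most $1/4$, and so $E_1+E_2+E_3\ge1/4$.

By (4), $\eta\ge D/7776$. Hence $B\ln(T/\delta)\ge D/31104\ge2^{k-15}$. ∎

## VII. Extension to the Case of Unknown Network Size

If only $m$ is known, the oscillators can repeat Mechanism 1 with growing guesses for $N$. The conclusion is weaker than Definition 1, because periodic firing is interrupted at increasingly rare times.

---

**Mechanism 2** (parameter $m$). In epoch $j=1,2,\dots$, oscillator $v$ does the following.

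1. Run the first $j$ stages of Mechanism 1 with size bound $j+m+1$ and error $2^{-j}$. Start from the reference $s_v$ plus a scheduled multiple of $T$. Let $z_v^j$ be the final reference with all scheduled multiples of $T$ removed.
2. Put $\theta_v^j=(z_v^1+\cdots+z_v^j)/j$. Fire at consecutive points of $\theta_v^j+T\mathbb Z$ for a time equal to $j$ times the total length of step 1 in epochs $1,\dots,j+1$.

Step 1 begins and ends with a scheduled pause of $10T$, which keeps the pulses of different steps more than $T/2$ apart.

---

**Theorem 4.** *Suppose that (C) holds and the attack is stealthy with exposure at most $m$. Under Mechanism 2, step 1 occupies a vanishing fraction of time. Almost surely, for all $v,w\in V$, the differences $\theta_v^j-\theta_w^j$ and $\theta_v^{j+1}-\theta_v^j$ tend to zero, and so does the distance from $\theta_v^j$ to the interval spanned by the switch-on times.*

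*Proof.* The first assertion follows from the schedule. For all large $j$, the size bound is valid. By Lemma 7, with probability at least $1-2^{-j}$ the values $z_v^j$ then lie in the initial interval and within $(4/5)^jT$ of each other. By the Borel–Cantelli lemma, this almost surely holds for all but finitely many $j$.

Lemma 1 gives $|z_v^j-s_v|\le5T/2$ in every epoch. The three limits follow by averaging. ∎

## VIII. Conclusions

For identical oscillators with exact timing, resilient synchronization against all stealthy attacks of exposure at most $m$ is possible, with probability arbitrarily close to one, exactly when the legitimate subgraph is $(m+1)$-connected and has more than $2m$ vertices. The factor of two between colluding and non-colluding attackers in [2] becomes an unbounded gap once mechanisms may randomize. On rings, exploiting this gap has exponential cost for clocked mechanisms.

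We have not determined which graphs admit a fast mechanism against non-colluding attackers. For non-colluding attackers with $f\ge2$, the connectivity threshold $f+1$ is sharp, but we do not claim that it is necessary for each individual graph. Delays and clock drift are outside the present model.
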